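# A Short Proof of the Guarantees for Debiased Recommendation with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Logged ratings are both selectively observed and noisy. Li et al. (KDD 2024) correct for the two effects with the OME-DR estimator, and support it with an exact bias formula and a Rademacher generalization bound. Their proof of the bound rests on symmetrization, the contraction lemma, and two applications of McDiarmid's inequality. We replace all of these with one deterministic telescoping inequality and the scalar Hoeffding–Azuma bound, and prove both in full. The resulting bound is slightly sharper than the original. The bias formula follows in a few lines from the affinity of the surrogate loss in the rating. We also correct a misprint in that formula and state a condition on the imputed errors that the original proof of the bound uses implicitly.

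## 1 Introduction

A recommender system learns from the ratings that its users choose to give. Such data are missing not at random (MNAR), which can be addressed by propensity weighting [2] or doubly robust (DR) estimation [3]. A recorded rating may also disagree with the user's preference. This outcome measurement error (OME) can be addressed by a surrogate loss [4].

Li et al. [1] combine the two corrections in the OME-DR estimator and prove two theorems about it. Their Theorem 3.1 gives its bias when the propensities, imputed errors, and noise rates may all be wrong. Their Theorem 3.4 bounds the true error of the trained model by the sum of the estimator, that bias, and a complexity term. We prove both, under the same numbers.

Nearly all of the work lies in Theorem 3.4, which requires controlling the supremum of a random process. The standard route concentrates the supremum around its mean, bounds the mean using a second sample, and then removes the loss by contraction. We instead bound the supremum, for every realization of the data, by the Rademacher complexity plus a single scalar martingale. The strategy comes from online prediction [10–14], and Section 4.2 specifies what is borrowed.

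This paper makes three contributions.

- We derive the bias formula by substituting the mean rating into two affine weights.
- We prove the generalization bound without symmetrization, the contraction lemma, or McDiarmid's inequality. No lemma of [1] is assumed.
- We remove one term from the bound, improve $\log(4/\eta)$ to $\log(1/\eta)$, and show by example why the printed statements need two small repairs.

## 2 Preliminaries

### 2.1 Task Formulation under OME

Number the user-item pairs $j=1,\dots,n$, where $n=|\mathcal D|$. Pair $j$ has features $x_j$ and a true preference $r_j^*\in\{0,1\}$. We hold these fixed, conditioning on them if they are random.

The randomness comes from the observation indicators $o_j\sim\operatorname{Bern}(p_j)$ and the noisy ratings $r_j\in\{0,1\}$. With false negative rate $\rho_{01}$ and false positive rate $\rho_{10}$,

$$
\mathbb E r_j=1-\rho_{01}\ \text{ if } r_j^*=1,\qquad \mathbb E r_j=\rho_{10}\ \text{ if } r_j^*=0. \tag{1}
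$$

As in the proofs of [1], these variables are independent.

For a model $f$ in a nonempty class $\mathcal F$, write $f_j=f(x_j)$. Given a loss $\ell$, the *true prediction inaccuracy* and the *empirical Rademacher complexity* are

$$
\mathcal P^*(f)=\frac1n\sum_{j}\ell(f_j,r_j^*),\qquad
\mathcal R(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_j\sigma_jf_j,
$$

where $\mathbb E_\sigma$ averages over $\sigma\in\{-1,+1\}^n$. Every expectation in this paper is a finite sum.

### 2.2 Existing Estimators

We are given learned propensities $\hat p_j>0$, imputed errors $\bar e_j$, and estimated noise rates $\hat\rho_{01},\hat\rho_{10}\ge0$ with

$$
\kappa:=1-\hat\rho_{01}-\hat\rho_{10}>0 .
$$

As in the analysis of [1], these inputs are non-random unless stated otherwise. The surrogate loss of [1, 4] can be written as

$$
\tilde\ell(t,r)=w_1(r)\,\ell(t,1)+w_0(r)\,\ell(t,0),\qquad
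w_1(r)=\frac{r-\hat\rho_{10}}{\kappa},\quad w_0(r)=\frac{1-r-\hat\rho_{01}}{\kappa}. \tag{2}
$$

The OME-DR estimator and its bias are

$$
\mathcal E(f)=\frac1n\sum_j\left[\Big(1-\frac{o_j}{\hat p_j}\Big)\bar e_j+\frac{o_j}{\hat p_j}\,\tilde\ell(f_j,r_j)\right],\qquad
\operatorname{Bias}(f)=\big|\mathbb E\,\mathcal E(f)-\mathcal P^*(f)\big|. \tag{3}
$$

The choices $\bar e_j=0$ and $\hat p_j=1$ give the OME-IPS and OME-EIB estimators of [1], respectively, so the results below cover them too.

## 3 Theoretical Analyses

### 3.1 Bias and Double Robustness

**Theorem 3.1 (Bias of OME-DR Estimator).** *For every model $f$,*

$$
\begin{aligned}
\operatorname{Bias}(f)=\frac1n\Bigg|\sum_j\Big(1-\frac{p_j}{\hat p_j}\Big)\bar e_j
&+\sum_{j:\,r_j^*=1}\Big(\frac{p_j\omega_{11}-\hat p_j}{\hat p_j}\,\ell(f_j,1)+\frac{p_j\omega_{01}}{\hat p_j}\,\ell(f_j,0)\Big)\\
&+\sum_{j:\,r_j^*=0}\Big(\frac{p_j\omega_{10}}{\hat p_j}\,\ell(f_j,1)+\frac{p_j\omega_{00}-\hat p_j}{\hat p_j}\,\ell(f_j,0)\Big)\Bigg|,
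\end{aligned}
$$

*where*

$$
\omega_{11}=\frac{1-\rho_{01}-\hat\rho_{10}}{\kappa},\quad
\omega_{01}=\frac{\rho_{01}-\hat\rho_{01}}{\kappa},\quad
\omega_{10}=\frac{\rho_{10}-\hat\rho_{10}}{\kappa},\quad
\omega_{00}=\frac{1-\rho_{10}-\hat\rho_{01}}{\kappa}.
$$

The four coefficients are the two weights in (2) evaluated at the two means in (1), so no expansion is needed to find them.

*Proof.* Since $w_a$ is affine, $\mathbb E\,w_a(r_j)=w_a(\mathbb E r_j)=\omega_{a r_j^*}$ for $a\in\{0,1\}$. Since $o_j$ is independent of $r_j$, pair $j$ contributes

$$
\Big(1-\frac{p_j}{\hat p_j}\Big)\bar e_j+\frac{p_j}{\hat p_j}\Big(\omega_{1r_j^*}\,\ell(f_j,1)+\omega_{0r_j^*}\,\ell(f_j,0)\Big)-\ell(f_j,r_j^*)
$$

to $n\big(\mathbb E\,\mathcal E(f)-\mathcal P^*(f)\big)$. Sum over $j$. ∎

**Corollary 3.2 (Double Robustness).** *Suppose $\hat\rho_{01}=\rho_{01}$ and $\hat\rho_{10}=\rho_{10}$. Then $\mathcal E(f)$ is unbiased if $\hat p_j=p_j$ for all $j$, or if $\bar e_j=\tilde\ell(f_j,r_j)$ for all $j$.*

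*Proof.* In either case, the $j$th summand of (3) has mean $\mathbb E\,\tilde\ell(f_j,r_j)$. This equals $\ell(f_j,r_j^*)$, because $\omega_{11}=\omega_{00}=1$ and $\omega_{01}=\omega_{10}=0$. ∎

### 3.2 A Pathwise Inequality

The next lemma carries the generalization argument. It involves no randomness in the data.

**Lemma 3.3 (Pathwise Bound).** *Suppose $\mathcal R(\mathcal F)<\infty$, and let $\xi_1,\dots,\xi_n:\mathbb R\to\mathbb R$ be $K$-Lipschitz. Then*

$$
\sup_{f\in\mathcal F}\sum_j\xi_j(f_j)\le Kn\,\mathcal R(\mathcal F)+\sum_j\mathbb E_\sigma\,\xi_j(t_j),
$$

*where, for fixed $\mathcal F$ and $K$, each point $t_j$ is determined by $\sigma$ and $\xi_1,\dots,\xi_{j-1}$.*

*Proof.* We may take $K>0$, since constant functions give equality. The predictions are bounded because $\mathcal R(\mathcal F)<\infty$, so the quantities

$$
S_j=\sup_{f\in\mathcal F}\Big[\sum_{k\le j}\xi_k(f_k)+K\sum_{k>j}\sigma_kf_k\Big],\qquad 0\le j\le n,
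$$

are finite. Fix $j\ge1$. Let $S^+$ and $S^-$ be the values of $S_{j-1}$ with $\sigma_j$ set to $+1$ and $-1$, and put

$$
t_j=\frac{S^+-S^-}{2K}.
$$

The Lipschitz condition gives $\xi_j(f_j)\le\xi_j(t_j)+\max\{Kf_j-Kt_j,\,-Kf_j+Kt_j\}$. Substituting this into $S_j$ yields

$$
S_j\le\xi_j(t_j)+\max\{S^+-Kt_j,\ S^-+Kt_j\}=\xi_j(t_j)+\frac{S^++S^-}{2}. \tag{4}
$$

Averaging over $\sigma$ gives $\mathbb E_\sigma S_j\le\mathbb E_\sigma\xi_j(t_j)+\mathbb E_\sigma S_{j-1}$. Sum over $j$, noting that $S_n=\sup_f\sum_j\xi_j(f_j)$ and $\mathbb E_\sigma S_0=Kn\,\mathcal R(\mathcal F)$. ∎

### 3.3 Generalization Bound

Let $\mathbb E_{j-1}$ denote expectation conditional on $(o_k,r_k)_{k<j}$. Our only probabilistic tool is the Hoeffding–Azuma inequality [8, 9], whose short proof is in Appendix A.1. It states that if $Y_j\in[-M,M]$ is a function of $(o_k,r_k)_{k\le j}$, then with probability at least $1-\eta$,

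$$
\sum_j\big(\mathbb E_{j-1}Y_j-Y_j\big)\le M\sqrt{2n\log(1/\eta)}. \tag{5}
$$

We require the imputed errors to obey the same bounds as the surrogate errors they estimate.

> **Condition (I).** The imputed error has the form $\bar e_j(f_j,r_j)$, where $\bar e_j(\cdot,\cdot)$ is a fixed function, bounded by $C_l$ in absolute value and $(2L/\kappa)$-Lipschitz in its first argument.

Every fixed matrix of imputed errors with entries in $[-C_l,C_l]$ satisfies (I). Under the hypotheses below, so do the surrogate loss at a fixed imputed binary rating and the exact imputation $\tilde\ell(f_j,r_j)$. Section 3.4 explains where [1] uses this condition.

**Theorem 3.4 (Generalization Bound).** *Suppose that $\ell(\cdot,0)$ and $\ell(\cdot,1)$ are $L$-Lipschitz, $|\tilde\ell|\le C_l$, $\hat p_j\ge C_p>0$ for all $j$, and (I) holds. Let $0<\eta<1$. With probability at least $1-\eta$, every $f\in\mathcal F$ satisfies*

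$$
\mathcal P^*(f)\le\mathcal E(f)+\operatorname{Bias}(f)+\Big(1+\frac2{C_p}\Big)\left[\frac{4L}{\kappa}\,\mathcal R(\mathcal F)+C_l\sqrt{\frac{2\log(1/\eta)}{n}}\right].
$$

In particular, this holds for a minimizer of $\mathcal E$. It implies the bound of [1], which has $(C_l+4L/\kappa)\sqrt{2\log(4/\eta)/n}$ as the last term in the bracket.

*Proof.* Assume $\mathcal R(\mathcal F)<\infty$, as otherwise there is nothing to prove. Put $B=1+2/C_p$ and

$$
g_j(t)=\Big(1-\frac{o_j}{\hat p_j}\Big)\bar e_j(t,r_j)+\frac{o_j}{\hat p_j}\,\tilde\ell(t,r_j),\qquad \mu_j(t)=\mathbb E\,g_j(t).
$$

Both weights in (2) have absolute value at most $1/\kappa$, so $\tilde\ell(\cdot,r)$ is $(2L/\kappa)$-Lipschitz. Hence $|g_j|\le BC_l$, and $g_j$ is $(2BL/\kappa)$-Lipschitz. If the hypotheses hold only on the set of possible predictions, extend $g_j$ to $\mathbb R$ with the same two bounds (Appendix A.2).

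Apply Lemma 3.3 to $\xi_j=\mu_j-g_j$ with $K=4BL/\kappa$, and let $Y_j=\mathbb E_\sigma\, g_j(t_j)$, so that $|Y_j|\le BC_l$. For each $\sigma$, the point $t_j$ depends only on the data of pairs $1,\dots,j-1$, and $g_j$ is independent of those data. Thus $\mathbb E_{j-1}Y_j=\mathbb E_\sigma\,\mu_j(t_j)$, and the lemma reads

$$
\sup_{f\in\mathcal F}\big(\mathbb E\,\mathcal E(f)-\mathcal E(f)\big)\le\frac{4BL}{\kappa}\,\mathcal R(\mathcal F)+\frac1n\sum_j\big(\mathbb E_{j-1}Y_j-Y_j\big). \tag{6}
$$

Bound the last sum by (5) with $M=BC_l$, and use $\mathcal P^*(f)\le\mathbb E\,\mathcal E(f)+\operatorname{Bias}(f)$. ∎

### 3.4 Comparison with the Original Analysis

**Statements.** Apart from the improved constants, our statements differ from the printed ones in two places.

1. The first sum of the bias formula in [1] contains $o_j$ in place of $p_j$. This is a misprint: the bias is not random, and the derivation in [1] produces $p_j$.
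2. Theorem 3.4 of [1] lists no condition on the imputed errors. Its proof, however, assigns the whole summand $g_j$ the Lipschitz constant $2BL/\kappa$ in the contraction step and the bound $BC_l$ in the McDiarmid step. Condition (I) supplies these two bounds, and we use it for nothing else.

Appendix A.3 shows that each statement fails without its repair when Bias has its meaning in (3). It also covers the other possible reading: if "Bias" in Theorem 3.4 stands for the printed expression containing $o_j$, our proof gives the bound for arbitrary imputed errors.

**Proofs.** The shortest earlier route we know to Theorem 3.4 is the textbook one [6]. It is the argument of [1], with one use of McDiarmid's inequality saved by conditioning on the features. Written out, it has four parts:

1. symmetrization with a second sample;
2. a coordinatewise induction proving contraction;
3. a Doob martingale for the supremum, with a check of bounded differences;
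4. inequality (5).

Lemma 3.3 replaces the first three parts, and its induction step is the single line (4). The contraction lemma itself follows from it by taking $\xi_j=\varepsilon_j\phi_j$, with $K$-Lipschitz functions $\phi_j$ and independent uniform signs $\varepsilon_j$, and averaging.

## 4 Related Work

### 4.1 Debiased Recommendation and Outcome Measurement Error

Schnabel et al. [2] analyze propensity weighting for recommendation, and Wang et al. [3] analyze the DR estimator. The surrogate loss, its unbiasedness, and the Lipschitz constant $2L/\kappa$ are due to Natarajan et al. [4]. Guerdan et al. [5] combine this loss with reweighting for counterfactual prediction. The OME-DR estimator and the two theorems reproved here are due to Li et al. [1], and a later application to reward modeling [15] follows their bias derivation. Our proof of Theorem 3.1 is a shorter arrangement of that elementary calculation. The change of method concerns Theorem 3.4.

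### 4.2 Rademacher Bounds and Online Prediction

Replacing one coordinate at a time is the usual way to prove contraction [6, 7]. The potential $\mathbb E_\sigma S_j$, with real data in the past and random signs in the future, goes back to Cover [10]. It underlies the forecasters of Cesa-Bianchi and Shamir [11] and the relaxations of Rakhlin, Shamir, and Sridharan [12, Section 8], which are the closest precedents for Lemma 3.3. Choosing a prediction as a difference of two suprema also comes from this literature. Rakhlin and Sridharan [13] and Lugosi and Neu [14] develop the conversion of deterministic regret bounds into tail and generalization bounds.

The forecasters in [11] and [12, Section 8] treat absolute or convex losses, whereas the centered functions $\xi_j$ here need not be convex. Our addition is the direct verification (4), which works for any Lipschitz function without linearization or a minimax theorem, together with its application to OME-DR. We have not found this verification in earlier work, and we claim no novelty for the surrounding strategy.

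## 5 Conclusion

We have given self-contained proofs of the bias formula and the generalization bound for OME-DR. The first uses the affinity of the surrogate loss. The second uses a telescoping inequality and one scalar martingale. Like the original analysis, ours treats the propensities, imputation model, and noise rates as given. It therefore covers estimates obtained from independent data, but does not account for fitting them on the ratings used in $\mathcal E$.

## References

[1] H. Li, C. Zheng, W. Wang, H. Wang, F. Feng, and X.-H. Zhou. Debiased recommendation with noisy feedback. *KDD*, 2024. arXiv:2406.17182.

[2] T. Schnabel, A. Swaminathan, A. Singh, N. Chandak, and T. Joachims. Recommendations as treatments: Debiasing learning and evaluation. *ICML*, 2016.

[3] X. Wang, R. Zhang, Y. Sun, and J. Qi. Doubly robust joint learning for recommendation on data missing not at random. *ICML*, 2019.

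[4] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

[5] L. Guerdan, A. Coston, K. Holstein, and Z. S. Wu. Counterfactual prediction under outcome measurement error. *FAccT*, 2023. arXiv:2302.11121.

[6] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*, Chapter 26. Cambridge University Press, 2014.

[7] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4, 2003.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

[9] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19, 1967.

[10] T. M. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.

[11] N. Cesa-Bianchi and O. Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429, 2011.

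[12] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.

[13] A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925, 2015.

[14] G. Lugosi and G. Neu. Online-to-PAC conversions: Generalization bounds via regret analysis. arXiv:2305.19674, 2023.

[15] H. Wang et al. CausalRM: Causal-theoretic reward modeling for RLHF from observational user feedbacks. arXiv:2603.18736, 2026.

[16] E. J. McShane. Extension of range of functions. *Bulletin of the AMS* 40, 1934.

## A Proofs

### A.1 The Hoeffding–Azuma Inequality

We include the standard proof of (5). Assume $M>0$, and set $D_j=\mathbb E_{j-1}Y_j-Y_j$ and $\psi(\lambda)=\log\mathbb E_{j-1}e^{\lambda D_j}$. Then $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(\lambda)$ is the variance of $Y_j$ under an exponentially tilted conditional law, so it is at most $M^2$. Thus $\psi(\lambda)\le\lambda^2M^2/2$, and successive conditioning gives $\mathbb E\,e^{\lambda\sum_jD_j}\le e^{n\lambda^2M^2/2}$.

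Markov's inequality with $\lambda=s/(nM^2)$ yields $\mathbb P(\sum_jD_j>s)\le e^{-s^2/(2nM^2)}$. Take $s=M\sqrt{2n\log(1/\eta)}$. ∎

### A.2 Restricted Prediction Ranges

Let $g:T\to[-M,M]$ be $\Lambda$-Lipschitz on a nonempty set $T\subseteq\mathbb R$. The truncated McShane extension [16],

$$
t\mapsto\min\Big\{M,\ \inf_{s\in T}\big(g(s)+\Lambda|t-s|\big)\Big\},
$$

takes values in $[-M,M]$ and agrees with $g$ on $T$. It is $\Lambda$-Lipschitz because it is a finite-valued infimum of such functions. In Theorem 3.4, apply it to $g_j$ for each of the four values of $(o_j,r_j)$, and let $\mu_j$ be the mean of the extension. ∎

### A.3 The Printed Statements

**Both repairs are needed.** Take squared loss on $[0,1]$, set all true and estimated noise rates to zero, and let $\mathcal F$ contain only $f\equiv\frac12$. Let $n$ be odd, $p_j=\hat p_j=\frac12$, and $\bar e_j=\frac14+H$ with $H>0$. The printed hypotheses hold with $L=2$, $C_l=1$, and $C_p=\frac12$. We have

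$$
\mathcal P^*(f)=\frac14,\qquad \mathcal E(f)=\frac14+\frac Hn\sum_j(1-2o_j),\qquad \operatorname{Bias}(f)=\mathcal R(\mathcal F)=0.
$$

The printed bias formula gives $\frac1n(\frac14+H)\,|\sum_j(1-2o_j)|$, which is never zero. Moreover, $\mathcal P^*(f)-\mathcal E(f)\ge H/n$ with probability $\frac12$, while the remainder in the printed generalization bound does not depend on $H$. That bound therefore fails for $\eta<\frac12$ and large $H$.

**The other reading also follows.** Let $\operatorname{Bias}^o(f)$ be the printed expression containing $o_j$. Write $\mathcal E=A+\mathcal E_0$, where $A=\frac1n\sum_j(1-o_j/\hat p_j)\bar e_j$ and $\mathcal E_0$ is the estimator with zero imputed errors. The proof of Theorem 3.1 shows that $\operatorname{Bias}^o=|A+\mathbb E\,\mathcal E_0-\mathcal P^*|$. Hence

$$
\mathcal P^*(f)-\mathcal E(f)-\operatorname{Bias}^o(f)\le\mathbb E\,\mathcal E_0(f)-\mathcal E_0(f).
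$$

Zero imputed errors satisfy (I), so (5) and (6) bound the right side uniformly in $f$. Theorem 3.4 thus holds with $\operatorname{Bias}^o$ in place of $\operatorname{Bias}$, with no condition on the imputed errors. ∎
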